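# A QUADRATIC LOWER BOUND FOR THE NUMBER OF SUPPORT POINTS OF MAXIMIN D-OPTIMAL DESIGNS IN A CLASS OF NONLINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Braess and Dette gave conditions under which the support of a standardized maximin $D$-optimal design becomes arbitrarily large as the parameter interval grows. We obtain a rate for a class of models with at most three parameters, one of them nonlinear. On a suitable scale, the information in these models is translation invariant and is generated by a Pólya frequency density that is analytic in a strip of half-width $h$. If the parameter interval has length $B$ on that scale, then every optimal design has at least $(1-o(1))B^2/(8h^2)$ support points. The class contains the exponential and logistic examples of Braess and Dette, as well as the Michaelis–Menten and Emax models. The bound is asymptotically exact for the one-parameter models in the class, and also for the models with an additional intercept if the standardizing determinant is constant. For the other models we prove only the lower bound.

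**1. Maximin designs for nonlinear models.** Suppose that the mean of a response depends on a controlled variable $x\in\mathcal X$, linearly on $m-1$ unknown parameters, and nonlinearly on one further parameter $\beta$. Observations are independent, and each carries an $m\times m$ Fisher information matrix of rank at most one. An approximate design is a probability measure $\xi$ on $\mathcal X$, and $M(\xi,\beta)$ denotes the $\xi$-average of these matrices.

Maximizing the determinant $|M(\xi,\beta)|$ requires knowledge of $\beta$. An experimenter who can only name an interval $\mathcal B$ may instead maximize

$$(1.1)\qquad \Phi(\xi)=\min_{\beta\in\mathcal B}\frac{|M(\xi,\beta)|}{\Delta(\beta)},\qquad \Delta(\beta)=\max_{\xi'}|M(\xi',\beta)|.$$

The maximizers are the *standardized maximin $D$-optimal designs*; see [4, 10, 13]. In the models below, the linear parameters cancel from (1.1).

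Computations such as those in [3, 5] indicated that robust designs use more points when less is known about $\beta$. Braess and Dette [2], Theorem 3.1, proved this for the criterion (1.1). Their main assumption is that the efficiency of a local optimal design decays fast enough under misspecification. Their conclusion is that the number $N$ of support points tends to infinity with the length $B$ of $\mathcal B$, measured on a suitable scale. We know of no later determination of the rate for this criterion. For $m=1$, the problem is a zero-sum game of the kind studied by Karlin [11] by counting sign changes. For $m>1$, the determinant is not linear in the design.

The closest results on rates concern the capacity-achieving input of the Gaussian channel with amplitude bound $A$. Abbott and Machta [1] predicted a support of order $A^{4/3}$. Firdaus, Barletta and Dytso [9] proved the lower bound, and Li [12] and Fan, Zou, Gao and Wang [8] found the exact asymptotics. Several ideas used below appear in that literature. The passage from exponential flatness to a dense support is in [8, 9]. A localized Fourier identity that restricts the possible slopes of the point density, and a band-limited test for gaps, are in [8]. Sign-change comparisons of supports are in [8, 12], and upper bounds by counting zeros of analytic functions are in [7, 14]. Those results do not apply to (1.1).

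In this paper, we show that $N$ grows at least quadratically in $B$ for a class of models that includes all those treated in [2], and we find the best constant for the class. The proof has to deal with the nonlinearity of the determinant and with asymmetric kernels, both of which occur in exponential regression. Our assumptions are stronger than those of [2], which by themselves do not imply superlinear growth (Remark 3.6).

Section 2 describes the models. Section 3 contains the results and examples, and Section 4 some conclusions. The proofs are in the Appendix.

**2. Preliminaries.** The criterion (1.1) is unaffected by monotone changes of the scales for $x$ and $\beta$. It is also unaffected if the regressors are multiplied by a nonsingular matrix that does not depend on $x$. We assume that, after such changes, $\mathcal B=[0,B]$, that $\mathcal X$ is a closed interval with $[0,B]\subset\mathcal X\subset[-\infty,\infty]$, and that

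$$(2.1)\qquad M(\xi,\beta)=\int f(\beta-x)f(\beta-x)^T\,\xi(dx),\qquad f=(f_0^T,f_1)^T.$$

Here $f$ does not depend on $B$, the vector $f_0$ has $m-1$ components, and $f_1$ is scalar.

DEFINITION 2.1. The model (2.1) is of *translation type with width* $h>0$ if the following conditions hold.

(i) The function $K=f_1^2$ is a probability density with its maximum at $0$, and

$$(2.2)\qquad k(\omega)=\int e^{-i\omega u}K(u)\,du=e^{i\omega u_*}\prod_j\frac{e^{i\omega/\lambda_j}}{1+i\omega/\lambda_j},$$

where $u_*$ is real and the nonzero real numbers $\lambda_j$ satisfy

$$(2.3)\qquad \#\{j:|\lambda_j|\le r\}\sim 2hr/\pi\qquad(r\to\infty).$$

(ii) Every other entry of $ff^T$ has the form $K*\rho_{ij}$. The function $\rho_{ij}$ has bounded variation. On each of two half-lines $(-\infty,-u_0)$ and $(u_0,\infty)$, it is a finite linear combination of exponentials $e^{-c|u|}$ with $c\ge0$. The matrix $f_0f_0^T(-\infty)+f_0f_0^T(\infty)$ is nonsingular.

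(iii) For each $\delta>0$, the function $\Delta$ differs on $[\delta B,(1-\delta)B]$ by $O(e^{-B^2})$ from a real function that extends analytically, with derivative $O(1/B)$, to the rectangle over this interval with $|\operatorname{Im}z|\le h+2$.

Condition (i) says that $K$ is a Pólya frequency density whose Fourier transform decays like $e^{-(h+o(1))|\omega|}$. Condition (ii) says that the entries involving linear parameters are smoothed versions of $K$, and it forces $m\le3$. Condition (iii) holds whenever $\Delta$ is constant; its general form allows the usual bounded design spaces. For $m=1$, only (i) has to be checked.

We use two theorems of Schoenberg [15, 16]. A density with transform (2.2) is log-concave. It is also *variation diminishing*: $K*\varphi$ has no more sign changes than $\varphi$, for every bounded continuous $\varphi$. By approximation, the same holds for the signed measures used below.

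**3. Standardized maximin $D$-optimal designs.** Let $\xi_B$ be any maximizer of (1.1). We write $N_B$ for the number of its support points, and $N_B(s,t)$ for the number in $[sB,tB]$.

THEOREM 3.1. *If the model is of translation type with width $h$, then, for $0\le s<t\le1$,*

$$(3.1)\qquad \liminf_{B\to\infty}\frac{N_B(s,t)}{B^2}\ge\frac1{2h^2}\int_s^t\min(u,1-u)\,du.$$

*In particular, $N_B\ge(1-o(1))B^2/(8h^2)$.*

THEOREM 3.2. *Assume in addition that either $m=1$, or that $m=2$, $f_0\equiv1$ and $\Delta$ is constant. Then*

$$(3.2)\qquad N_B\sim\frac{B^2}{8h^2}\qquad(B\to\infty).$$

*The limit in* (3.1) *exists and equals the right-hand side.*

The idea of the proofs is as follows. The equivalence theorem provides two nonnegative functions, which vanish on the support of the design and on that of a least favorable prior, respectively. Far from the endpoints, their normalized local limits are periodic in the imaginary direction with period $2h$. This forces exponential decay, at rate at least $\pi/h$, in the distance $d$ from the nearer endpoint. Such accuracy requires about $d/(2h^2)$ support points per unit length. For Theorem 3.2, we exclude faster decay by counting sign changes against explicit discrete measures with slowly varying spacing.

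EXAMPLE 3.3. Take homoscedastic normal errors, $x\in[0,1]$, $\beta\in[1,\beta_{\max}]$, and one of the mean functions

$$(3.3)\qquad e^{-\beta x},\qquad \alpha+e^{-\beta x},\qquad \alpha e^{-\beta x},\qquad \alpha_1+\alpha_2e^{-\beta x}.$$

The first, second and fourth are Examples 3.2–3.4 of [2]. We use the scales $\log\beta$ and $-\log x$, and put $t=e^u=\beta x$. Then $f_1$ is a multiple of $te^{-t}$, and the components of $f_0$ are among $1$ and $e^{-t}$.

As a function of $u$, $t^ae^{-ct}$ has Fourier transform $c^{-a+i\omega}\Gamma(a-i\omega)$. Hence (i) holds with $\lambda_j=-2,-3,\dots$ and $h=\pi/2$. The entries $te^{-t}$ and $te^{-2t}$ correspond to multiples of translates of $\rho(u)=e^u1_{\{u<0\}}$. The entries $e^{-t}$ and $e^{-2t}$ follow by integration, and $1=K*1$. This gives (ii).

In the first three models, the local optimal designs use only the points $0$ and $1/\beta$, so $\Delta$ is constant. In the fourth, enlarging the design space to $[0,\infty]$ makes $\Delta$ constant and changes it by $O(\beta e^{-\beta})$. Thus (iii) holds as well. In all four models,

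$$N\ge(1-o(1))\frac{(\log\beta_{\max})^2}{2\pi^2},$$

with asymptotic equality in the first two.

EXAMPLE 3.4. For a binary response with success probability $1/(1+e^{x-\beta})$, where $x\ge0$ and $\beta\in[0,B]$, the function $K$ is the logistic density. Its transform is $\pi\omega/\sinh\pi\omega$, so $h=\pi$ and $N_B\sim B^2/(8\pi^2)$.

EXAMPLE 3.5. Consider the Michaelis–Menten model $\alpha x/(\beta+x)$ and the Emax model $\alpha_1+\alpha_2x/(\beta+x)$, with homoscedastic normal errors. Let $x\in[0,x_{\max}]$ and $\beta_{\min}\le\beta\le\beta_{\max}\le x_{\max}$. Put $u=\log(\beta/x)$ and $p=1/(1+e^u)$. Then $f_1$ is a multiple of $p(1-p)$, and $f_0$ is $p$ or $(1,p)^T$.

The transform of $p^a(1-p)^b$ is $\Gamma(a+i\omega)\Gamma(b-i\omega)/\Gamma(a+b)$. Hence (i) holds with $h=\pi$. The entries $p^2(1-p)$ and $p(1-p)$ correspond to multiples of $e^u1_{\{u<0\}}$ and $e^{-|u|}$, and $p^2$ and $p$ follow by integration. Since the regression is polynomial in $p$, the function $\Delta$ is a multiple of $(1+\beta/x_{\max})^{-6}$, which satisfies (iii). Therefore, as $\beta_{\max}/\beta_{\min}\to\infty$,

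$$N\ge(1-o(1))\frac{\log^2(\beta_{\max}/\beta_{\min})}{8\pi^2}.$$

REMARK 3.6. Let $m=1$, $\mathcal X=[0,B]$ and $K(u)=\cos^2(\pi u/2)1_{\{|u|\le1\}}$. This model satisfies the assumptions of [2], Theorem 3.1. If $B$ is an integer, then $\sum_{j=0}^BK(u-j)=1$ on $[0,B]$. The uniform distribution on $\{0,\dots,B\}$ is therefore both an optimal design and a least favorable prior, and it has only $B+1$ points.

REMARK 3.7. Lower-order terms dominate on moderate intervals. For the first model in (3.3) and $\beta_{\max}=200$, the leading term is about $1.4$, whereas Table 1 of [2] reports six points.

**4. Conclusions.** For models of translation type, the support of a standardized maximin $D$-optimal design grows at least quadratically. The constant in the bound depends on the model only through $h$. Under the assumptions of Theorem 3.2, the bound is attained and the rescaled support points have a triangular limiting distribution.

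We have no matching upper bound for the last two models in (3.3) or for those in Example 3.5. Our sign-change argument needs the optimality conditions to be asymptotically linear up to the endpoints of $\mathcal B$, and for these models we have this only in the interior. The Bayesian criterion of [2] has not been considered here.

## APPENDIX: PROOFS

Throughout, $B$ is large, and $c,C$ denote positive constants that depend neither on $B$ nor on the choice of optimal design. We put

$$\theta=\pi/h,\qquad\Lambda=5\theta/2,\qquad\check K(u)=K(-u).$$

Functions are identified with the measures of which they are densities. The *local mass* of a signed measure at $u$ is its total variation on $[u,u+1]$.

**A.1. Fourier estimates.** Let $\lambda_*=\min|\lambda_j|$, and let $L=\log k$ in the region $|\operatorname{Im}\omega|\le(|\operatorname{Re}\omega|+\lambda_*)/2$. There $|\lambda_j+i\omega|\ge c(|\lambda_j|+|\omega|)$. Since $L''=-\sum(\lambda_j+i\omega)^{-2}$, (2.3) gives

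$$(A.1)\qquad L^{(l)}(\omega)=O((1+|\omega|)^{1-l}),\qquad l\ge2.$$

Define

$$\Theta(\omega)=\frac{L(\omega)-L(-\omega)}{2i},\qquad s=\Theta',\qquad\chi(\omega)=\sum_j\frac{\omega}{\lambda_j^2+\omega^2},\qquad\zeta=s+i\chi=-iL'.$$

By (2.3) and summation by parts, $\chi(\omega)\to h$ uniformly in the region as $\operatorname{Re}\omega\to+\infty$. On the real axis, $s$ is real and even, and

$$(A.2)\qquad |k(\omega)|=\exp\Big(-\int_0^{|\omega|}\chi\Big),\qquad|s(\omega)-s(\omega')|\le C\log\big(1+\big||\omega|-|\omega'|\big|\big).$$

It follows that $K$ is analytic for $|\operatorname{Im}z|<h$ and decays exponentially in every smaller strip. Being analytic and log-concave, it is positive on $\mathbb R$.

Fix $\gamma>0$. Let $g(u)=e^{-\gamma u^2}$ and $g_z=g(\cdot-z)$, and put

$$V_a(z,\omega)=\int g_z(u)e^{-i\omega u}\,a(du).$$

LEMMA A.1. *Let $a$ have local mass $O(1+u^2)$. For real $\omega$, for $z$ in a fixed horizontal strip, and for every $r>0$,*

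$$(A.3)\qquad\Big|\frac{V_{K*a}(z,\omega)}{k(\omega)}-V_a(z+\zeta(\omega),\omega)\Big|\le o_\omega\int\frac{|a|(du)}{(1+|u-\operatorname{Re}z-s(\omega)|)^4},$$

$$(A.4)\qquad|V_a(z,\omega)|\le\frac{C_r}{|k(\omega)|}\int e^{-r|u-\operatorname{Re}z+s(\omega)|}\,|K*a(u)|\,du.$$

*The factor $o_\omega$ is bounded, does not depend on $a$, and tends to $0$ as $|\omega|\to\infty$. For $\check K$, the same holds with $k(-\omega)$, $-\zeta(-\omega)$ and $-s(\omega)$ in place of $k(\omega)$, $\zeta(\omega)$ and $s(\omega)$.*

PROOF. Put $\psi_\omega(t)=k(\omega+t)e^{-i\zeta(\omega)t}/k(\omega)$. The difference in (A.3) is the $a$-integral of

$$\frac{e^{-i\omega u}}{2\pi}\int\hat g(t)(\psi_\omega(t)-1)e^{-it(u-z-\zeta(\omega))}\,dt.$$

By (A.1) and (A.2), $\psi_\omega-1$ and its first four derivatives are $O(e^{C|t|})$ and tend to $0$ locally uniformly as $|\omega|\to\infty$. Four integrations by parts give (A.3).

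Next, $V_a(z,\omega)$ is the integral of $K*a$ against

$$\frac{e^{-i\omega u}}{2\pi}\int\frac{\hat g(t)}{k(\omega+t)}e^{-it(u-z)}\,dt.$$

The function $1/k$ is entire, and (A.1) gives $|k(t+iv)|^{-1}\le C_r|k(t)|^{-1}e^{vs(t)}$ for $|v|\le r$. Moving the path to $\operatorname{Im}t=\pm r$ proves (A.4). □

**A.2. The optimality conditions.** Let $\xi$ be optimal, $v=\Phi(\xi)$ and $M(\beta)=M(\xi,\beta)$. By the equivalence theorem for maximin designs [6], there is a probability measure $P$ on $\{\beta\in[0,B]:|M|=v\Delta\}$ such that $\xi$ maximizes $\int\log|M(\cdot,\beta)|\,P(d\beta)$. Equivalently,

$$G(x)=m-\int f(\beta-x)^TM(\beta)^{-1}f(\beta-x)\,P(d\beta)$$

is nonnegative on $\mathcal X$ and vanishes on the support of $\xi$.

Let $M_0$ and $M_1$ be the blocks of $M$ that come from $f_0f_0^T$ and $f_0f_1$. For $m=1$ they are absent and $|M_0|=1$. Put

$$\kappa=M_0^{-1}M_1,\qquad\sigma=K*\xi-\kappa^TM_1=|M|/|M_0|,\qquad\mu=B\xi|_{\mathbb R},\qquad\nu=P/\sigma.$$

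Write $M^{ij}$ for the entries of $M^{-1}$, so that $M^{mm}=1/\sigma$, and define

$$Y=\frac{Bv\Delta}{|M_0|}+B\kappa^TM_1,\qquad w(x)=m-\sum_{(i,j)\ne(m,m)}\int\rho_{ij}(\beta-x)M^{ij}(\beta)\,P(d\beta).$$

With $F=B(|M|-v\Delta)/|M_0|$, we have

$$(A.5)\qquad F=K*\mu-Y,\qquad G=\check K*(w-\nu).$$

Both functions are nonnegative on $[0,B]$. In $(0,B)$, we have $F=F'=0$ on $\operatorname{supp}\nu$ and $G=G'=0$ on $\operatorname{supp}\mu$.

Call the model *plain* if it satisfies the assumptions of Theorem 3.2. Fix a small $\delta>0$. Let $J=[0,B]$ in the plain case and $J=[\delta B,(1-\delta)B]$ otherwise, and let $d(x)$ be the distance from $x$ to $\mathbb R\setminus J$.

In the nonplain case, we replace $\Delta$ in $Y$ by its analytic approximation from (iii). The conditions on $F$ and $F'$ then hold on $J$ up to $O(e^{-B^2/3})$. This is negligible below, where all quantities are compared with numbers of size at least $e^{-CB}$.

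LEMMA A.2. *On $J$, we have $M_0\ge cI$ and $M_1=O(1/B)$, and the local masses of $\mu$ and $\nu$ are bounded. On $J$, the functions $Y$ and $w$ lie between positive constants, and their derivatives have local mass $O(1/B)$. On $\mathbb R$, the local masses of $\mu,\nu,w,w'$ are $O(B)$.*

*In the plain case, $\operatorname{supp}\xi$ lies within a bounded distance of $J$, the local masses of $\mu$ and $\nu$ are bounded on $\mathbb R$, and $Y$ and $w$ are constant on $\mathbb R$ up to $O(1/B)$.*

PROOF. The matrix $ff^T$ is analytic and the components of $f$ are linearly independent. Its integral over any interval is therefore positive definite, and $c\le\Delta\le C$.

The uniform design on $[0,B]$ has information at least $(c/B)I$. By (ii), the uniform design on $[0,1]\cup[B-1,B]$ has $M_0\ge cI$ on $[0,B]$. Their average shows that $v\ge c/B$. Conversely, $v\le C\,K*\xi$ on $[0,B]$. Integrating this over $[0,B]$ gives $v\le C/B$. Integrating over the two end intervals of length $\delta B/4$ shows that $\xi$ has mass at least $c$ on each of $\{x\le\delta B/2\}$ and $\{x\ge B-\delta B/2\}$.

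Now mix the average design above with the uniform design on the two end intervals of length $\delta B$. The resulting determinant is at least $c/B$ everywhere and at least $c/(\delta B)$ on those intervals, with $c$ independent of $\delta$. Since $\xi$ is optimal for $P$, these intervals have $P$-mass $O(1/\log(1/\delta))$. Hence $P(J)\ge1/2$.

For $\beta\in J$, the distant masses just found give $M_0\ge cI$ and

$$\sigma=\int(f_1-\kappa^Tf_0)^2\,d\xi\ge c\|\kappa\|^2-O(e^{-cB}).$$

In the plain case, one of the two masses suffices for this. As $\sigma\ge c/B$, we obtain $\|\kappa\|^2+K*\xi\le C\sigma$. On $J\cap\operatorname{supp}P$, $\sigma$ is of exact order $1/B$. The block inverse formula gives there

$$(A.6)\qquad\sigma|M^{ij}|\le C(\|\kappa\|+1/B)\le CB^{-1/2},\qquad(i,j)\ne(m,m).$$

On all of $[0,B]$, we have $M^{-1}=O(B)$, which gives the bounds $O(B)$. Since $\delta$ is arbitrary, in the nonplain case each estimate may be used on a larger interval of the same form.

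For suitable small $c_0,c_1>0$, put

$$\nu^*(x)=e^{-c_1B}+\sup_{y\in[0,B]}\nu([y,y+1])e^{-c_0|x-y|}.$$

Let $x\in J$. By (A.6), the local mass of $w'$ at any $y$ is at most $CB^{-1/2}\nu^*(x)e^{c_0|x-y|}$. The same bound then holds for $|\check K*w(y)-w(x)|$. Since $G\ge0$ implies $\nu([y,y+1])\le C\check K*w(y)$, we conclude that

$$\nu^*(x)\le C(w(x)_++e^{-c_1B}).$$

Thus $\log(w_++e^{-c_1B})$ changes by $O(B^{-1/2})$ per unit length. Because $\nu(J)\ge cB$, we have $w\ge c$ somewhere in $J$. Consequently, $w\ge e^{-C\sqrt B}$ and $\nu^*\le Cw$ on $J$.

At a support point $x\in J$ of $\xi$, we have $\check K*\nu(x)=\check K*w(x)\ge w(x)/2$. Hence $\nu$ has a support point within a bounded distance of $x$. There $K*\xi\le C/B$, so $\xi([x-1,x+1])\le C/B$.

It follows that $M_1$, $\kappa$, $M'$ and $Y'$ are $O(1/B)$ on $J$. Repeating the argument with $1/B$ in place of $B^{-1/2}$ shows that the values of $w$ on $J$ are comparable. They are bounded because $G\le m$ and $\nu(\mathbb R)\le CB$.

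In the plain case, $P$ has no mass outside $J$. The relative change of $w$ on each half-line outside $J$ is then $o(1)$, and the argument covers all support points. Finally, in this case $w$ is a constant plus a convolution of $\kappa\nu$ with an exponentially decaying function, and $Y$ is a constant plus $BM_1^2$. □

Let $F_*=|F|$ on $J$ and $F_*=1$ elsewhere. We measure the size of $F$ by

$$E(x)=\int g_x^2F_*,\qquad E^\sharp(x)=\max_yE(y)e^{-\Lambda|x-y|}.$$

A point $x$ is *regular* if $E^\sharp(x)=E(x)$. Note that $E^\sharp(x)\ge ce^{-\Lambda d(x)}$.

LEMMA A.3. *$E(x)\to0$ uniformly as $d(x)\to\infty$.*

PROOF. Take a sequence with $d(x)\to\infty$, move $x$ to $0$, and pass to vague limits. The functions $Y$ and $w$ tend to constants, which we normalize to $1$. With $a=\mu-1$ and $b=\nu-1$, the limits satisfy $F=K*a\ge0$, $G=-\check K*b\ge0$ and $F\nu=G\mu=0$.

Let $\psi$ be the trapezoidal function that equals $1$ on $[-R,R]$ and $0$ outside $[-R-1,R+1]$. Then

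$$\int\psi(F+G)=\iint(\psi(x)-\psi(\beta))K(\beta-x)\,a(dx)\,b(d\beta).$$

The right-hand side is bounded in $R$. So the Lipschitz function $F$ is integrable and tends to $0$ at infinity. By (A.4), distant translates of $a$ tend vaguely to $0$. The right-hand side therefore tends to $0$ as $R\to\infty$, and $F=0$. □

**A.3. Local analysis.** In this subsection, we consider a sequence of problems and points $x$ with $\varepsilon=E^\sharp(x)\to0$, and we move $x$ to the origin. Then $d(0)\ge\Lambda^{-1}\log(1/\varepsilon)-C$, and $F_*$ has local mass $O(\varepsilon e^{\Lambda|u|})$. Define $\omega_0>0$ by $|k(\omega_0)|=\varepsilon$, so that

$$\omega_0\sim h^{-1}\log(1/\varepsilon)=O(B).$$

By Lemma A.2, applied with $\delta/2$, the local masses of $\mu,\nu,w$ are $O(1+u^2/B)$, and that of $w'$ is $O((1+u^2)/B)$.

The next lemma removes the nonlinear terms of the determinant.

LEMMA A.4. *There are a constant $\Lambda_2$ and a function $\tilde w$ with*

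$$c\le\tilde w\le C,\qquad|\tilde w(u)-Y(0)|+|\tilde w'(u)|\le C(1+|u|)/B,$$

*such that $\tilde F=K*(\mu-\tilde w)$ has the following properties. Its local mass is $O(\varepsilon e^{\Lambda_2|u|})$, the difference $\tilde F-F$ is $o(\varepsilon)$ locally uniformly, and*

$$(A.7)\qquad|\tilde F(u)|+|\tilde F'(u)|/\omega_0\le o(\varepsilon)e^{\Lambda_2|u|}\qquad(u\in\operatorname{supp}\nu).$$

PROOF. Let $\ell=\eta\log(1/\varepsilon)$ with a small constant $\eta$, and let $I=[-\ell,\ell]\subset J$. Put $y=K*\mu$ and $q=(q_0,q_1)=(BM_0,BM_1)$. Then $q=\rho*y+\text{const}$, where $\rho$ collects the $\rho_{ij}$. The components of $\rho$ belonging to $q_1$ decay exponentially, because $f_0f_1$ vanishes at infinity. We have $Y(u)=\Psi(u,q(u))$ with

$$\Psi(u,q)=Bv\Delta(u)/|q_0/B|+q_1^Tq_0^{-1}q_1.$$

Let $\mathcal D$ be the set of complex $q$ with $\|q_0-q_0(0)\|\le cB$ and $\|q_1\|\le C_1$, where $c$ is small and $C_1$ is large. For $\operatorname{Re}u\in I$, $|\operatorname{Im}u|\le h+2$ and $q\in\mathcal D$, the function $\Psi$ is analytic and has first derivatives $O(1/B)$. For large $B$, it has a bound that does not depend on $C_1$.

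(A) *Removing the term $F$.* Let $\rho_\pm$ be the exponential sums that agree with $\rho$ near $\pm\infty$. For a function $z$ supported in $I$, set

$$p_z(u)=\int_{t>0}\rho_-(u-t)z(t)\,dt+\int_{t<0}\rho_+(u-t)z(t)\,dt,\qquad Tz=\rho*z-p_z.$$

The function $p_z$ is entire, and the kernel of $T$ vanishes for $|t|>|u|+u_0$. Take $\Lambda_1$ larger than $\Lambda$ and than the absolute values of all exponents in $\rho_\pm$. If $z$ has local mass at most $Ae^{\Lambda_1|u|}$, then $|Tz(u)|\le CAe^{\Lambda_1|u|}$.

For $\eta<1/(3\Lambda_1)$, the map

$$z\mapsto1_I\,[F+\Psi(\cdot,q)-\Psi(\cdot,q-Tz)]$$

is therefore a contraction on a ball $A\le C\varepsilon$. Its fixed point satisfies $z-F=O(\varepsilon e^{\Lambda_1|u|}/B)$ on $I$, and $p_z$ is bounded on the rectangle over $I$. For $\bar y=y-z$ and $\bar q=q-Tz$, we obtain

$$\bar y=\Psi(\cdot,\bar q)\ \text{ on }I,\qquad\bar q=\rho*\bar y+p_z+\text{const}.$$

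(B) *Analytic approximation of $\bar y$.* Let $I_j=[-\ell+ju_0,\ell-ju_0]$, and let $\mathcal R_j$ be the rectangle over $I_j$ with $|\operatorname{Im}u|\le h+2$. Start with $y_0=Y(0)$. Given a bounded analytic function $y_j$ on $\mathcal R_j$, let $\tilde y_j$ equal $y_j$ on $I_j$ and $\bar y$ elsewhere. Put

$$q^{(j)}=\rho*\tilde y_j+p_z+\text{const},\qquad q^{(j)}(0)=\bar q(0).$$

For $u\in I_{j+1}$, split the convolution integral at the endpoints of $I_j$ and at $u\pm u_0$. The middle piece is $\int_{-u_0}^{u_0}\rho(t)y_j(u-t)\,dt$, and in the other pieces $\rho$ is an exponential sum. Hence $q^{(j)}$ extends analytically to $\mathcal R_{j+1}$, with

$$q^{(j)}_1=O(1),\qquad q^{(j)}(u)-q(0)=O(1+|u|).$$

Since $\ell\le C\eta B$, its values lie in $\mathcal D$ if $\eta$ is small. We may thus define $y_{j+1}=\Psi(\cdot,q^{(j)})$, and $|y_{j+1}(u)-Y(0)|\le C(1+|u|)/B$. These bounds are uniform in $j$.

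Suppose that $|y_j-\bar y|\le Ae^{c_0|u|}$ on $I_j$, where $c_0$ is below the decay rate of $\rho'$. Integration from $0$ gives $\|q^{(j)}-\bar q\|\le CAe^{c_0|u|}$. The error bound for $y_{j+1}$ is therefore smaller by a factor $O(1/B)$. For $j=\lfloor\ell/(2u_0)\rfloor$, we obtain $y_j-\bar y=O(\varepsilon^2)$ on $[-\ell/2,\ell/2]$.

(C) *Deconvolution.* With this $j$, put

$$Q(u)=\frac1{2\pi i}\int\frac{(y_j(t)-Y(0))e^{-(t-u)^2}}{t-u}\,dt,$$

where we integrate over the two horizontal sides of $\mathcal R_j$. For $|\operatorname{Im}u|\le h+1$, this function is analytic and is $O(\min(1+|u|,\ell)/B)$. By Cauchy's formula, $Q=y_j-Y(0)+O(\varepsilon^2)$ on $[-\ell/4,\ell/4]$.

The function $1/(2k(\omega)\cosh((h+1)\omega))$ is the Fourier transform of a Schwartz function. Convolve the latter with $Q(\cdot+i(h+1))+Q(\cdot-i(h+1))$ and add $Y(0)$. This gives a real function $\tilde w$ with $K*\tilde w=Y(0)+Q$, and $\tilde w$ has the stated bounds if $\eta$ is small. Moreover,

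$$\tilde F-F=O(\varepsilon e^{\Lambda_1|u|}/B+\varepsilon^2)\qquad(|u|\le\ell/4).$$

This difference is analytic and bounded in a neighborhood of fixed width. If such a function is at most $\tau\le1/2$ on the real diameter of a fixed disc, then its derivative at the center is $O(\tau\log(1/\tau))$, by the two-constants theorem and Cauchy's estimate. All assertions follow for $|u|\le\ell/8$. For larger $|u|$, they follow from the polynomial bounds on $\tilde F$ and $\tilde F'$ if $\Lambda_2$ is large. □

LEMMA A.5. (i) *Along a subsequence, $F/\varepsilon$ converges vaguely to a function*

$$c_0+c_+e^{\theta u}+c_-e^{-\theta u},\qquad c_\pm\ge0,\quad|c_0|\le c_++c_-.$$

(ii) *Each of $\mu$ and $\nu$ has a support point within distance $(1+o(1))\pi h/\log(1/\varepsilon)$ of the origin.*

PROOF. Put $a=\mu-\tilde w$, $b=\nu-w$ and $s_0=s(\omega_0)=O(\log\omega_0)$. We write $\Pi(\omega)$ for factors of the form $C(1+||\omega|-\omega_0|)^C$. By (A.2) and (A.4),

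$$(A.8)\qquad|V_a(z+s_0,\omega)|\le\varepsilon e^{\Lambda_2|\operatorname{Re}z|}\,\Pi(\omega)/|k(\omega)|.$$

We first show that the finite number

$$A=\sup_y\ \varepsilon^{-1}e^{-3\Lambda_2|y|}\int g_{y+s_0}^2|G|$$

is bounded. For $|y|\ge d(0)/2$, the expression is bounded if $\Lambda_2$ is large enough. For the other $y$, the complement of $J$ contributes $O(\varepsilon^2)$ to the integral. On $J$, we have $G\ge0$, $G\mu=0$ and $\tilde w\ge c$. Parseval's formula gives

$$\int g_{y+s_0}^2|G|\le C\int|V_G(y+s_0,-\omega)V_a(y+s_0,\omega)|\,d\omega+O(\varepsilon^2).$$

Here $|V_G|\le CA\varepsilon e^{3\Lambda_2|y|}$, and (A.3) gives $|V_G|\le(1+y^2)\Pi|k|$. For $|\omega|>\omega_0$, use the second bound and $|V_a|\le C(1+y^2)$. For $|\omega|\le\omega_0$, use (A.8) and the geometric mean of the two bounds. By (A.2), this yields $A\le C(1+\sqrt A)$, so $A$ is bounded. Now (A.4) gives, for bounded $z$,

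$$(A.9)\qquad|V_b(z,\omega)|\le\varepsilon\,\Pi(\omega)/|k(\omega)|.$$

To prove (i), fix $z\in\mathbb C$, put $z'=z+s_0+ih$, and set

$$p_1(\omega)=V_{\tilde F}(z,\omega)V_b(z,-\omega),\qquad p_2(\omega)=V_G(z',-\omega)V_a(z',\omega).$$

By (A.3), (A.8) and (A.9), both products are $O(\varepsilon e^{-c||\omega|-\omega_0|})$. If $\omega-\omega_0$ is bounded, then $\zeta(\omega)=s_0+ih+o(1)$. In that range, (A.3) shows that $p_1$ and $-p_2$ both equal

$$k(\omega)V_a(z',\omega)V_b(z,-\omega)+o(\varepsilon).$$

The factor $1+\omega/\omega_0$ tends to $0$ when $\omega+\omega_0$ is bounded. Dominated convergence gives

$$(A.10)\qquad\int(1+\omega/\omega_0)(p_1+p_2)\,d\omega=o(\varepsilon).$$

On the other hand, Parseval's formula and (A.7) give

$$\frac1{2\pi}\int p_1\,d\omega=\int g_z^2\tilde F\,db=-w(0)\int g_z^2\tilde F+o(\varepsilon),$$

$$\frac1{2\pi}\int i\omega p_1\,d\omega=\int(g_z\tilde F)'g_z\,db=\int g_z\tilde F\,d(g_zw)+o(\omega_0\varepsilon)=o(\omega_0\varepsilon).$$

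The last step uses the bound on $w'$ and $\sup|g_z\tilde F|\le\int|V_{\tilde F}|\,d\omega=O(\omega_0\varepsilon)$. The same calculation applies to $p_2$, with $G$, $\mu$ and $\tilde w$. Thus (A.10) becomes

$$w(0)\int g_z^2\tilde F+Y(0)\int g_{z'}^2G=o(\varepsilon).$$

Pass to a subsequence along which $w(0)$ converges, and $w(0)F/\varepsilon$ and $Y(0)G(\cdot+s_0)/\varepsilon$ converge vaguely to positive measures $\phi_1$ and $\phi_2$. The entire functions $H_l(z)=\int g_z^2\,d\phi_l$ satisfy $H_1(z)=-H_2(z+ih)$. They are real on $\mathbb R$, so also $H_1(z)=-H_2(z-ih)$. Hence $H_1$ has period $2ih$.

In a period strip, $H_1=O(e^{\Lambda|\operatorname{Re}z|})$, and $\Lambda<3\theta$. Its Fourier expansion therefore contains only the terms $e^{j\theta z}$ with $|j|\le2$. Since Gaussian convolution is injective,

$$\phi_1=\sum_{|j|\le2}c_je^{j\theta u},\qquad\phi_2=-\sum_{|j|\le2}(-1)^jc_je^{j\theta u}.$$

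Both are nonnegative. This forces $c_{\pm2}=0$, $c_{\pm1}\ge0$ and $|c_0|\le c_1+c_{-1}$, which proves (i).

For (ii), take $t_0>\pi$ and use the classical test function

$$\varphi(t)=(t_0^2-t^2)\frac{\cos^2(t/2)}{(\pi^2-t^2)^2}.$$

It is integrable, has spectrum in $[-1,1]$, and is nonpositive for $|t|\ge t_0$. Its integral is positive because $\int\cos^2(t/2)(\pi^2-t^2)^{-1}dt=0$.

Let $W=(1-\eta)\omega_0$ with any fixed $\eta\in(0,1)$. By (A.8), $V_a(0,\omega)=O(e^{-c\omega_0})$ for $|\omega|\le W$. Hence $\int\varphi(Wu)g(u)\,a(du)=O(e^{-c\omega_0})$. The integral of the same function against $\tilde w$ is at least $c/W$. Its integral against $\mu$ is thus positive, and $\mu$ has mass in $|u|<t_0/W$. The argument for $\nu$ uses (A.9). Finally, let $t_0\to\pi$ and $\eta\to0$. □

**A.4. Proof of Theorem 3.1.** Along regular points with $E(x)\to0$, Lemma A.5(i) shows that $E(x+u)/E(x)$ has subsequences converging, with all derivatives, to positive multiples of

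$$c_0+e^{\theta^2/(8\gamma)}(c_+e^{\theta u}+c_-e^{-\theta u}).$$

Choose $\gamma$ small in terms of $\delta$. Then there is $E_*>0$ such that

$$(A.11)\qquad|E'(x)|<(\theta+\delta)E(x),\qquad E''(x)>(\theta-\delta)^2E(x)$$

at every regular point with $E(x)<E_*$. By Lemma A.3, there is $D_0$ such that $E(x)<E_*$ whenever $d(x)>D_0$.

Put $\lambda=\theta-\delta$, and let $x_0$ maximize $E(x)/\cosh(\lambda(x-B/2))$ over $\mathbb R$. This point is regular and satisfies $E''(x_0)\le\lambda^2E(x_0)$. By (A.11), $d(x_0)\le D_0$. Since $E$ is bounded, it follows that

$$(A.12)\qquad E^\sharp(x)\le Ce^{-\lambda d(x)}\qquad(x\in\mathbb R).$$

By Lemma A.5(ii), an interval without support points whose midpoint is $x$ has length at most $(1+o(1))2\pi h/(\lambda d(x))$ as $d(x)\to\infty$. Therefore

$$N_B(s,t)\ge(1-o(1))\frac{\lambda}{2\pi h}\int_{sB}^{tB}d(x)\,dx-O(1).$$

Let $B\to\infty$ and then $\delta\to0$. Since $\theta/(2\pi h)=1/(2h^2)$, this is (3.1). □

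**A.5. Comparison measures.** Let $R$ be a large parameter. We call a real function $S$ *admissible* if $S'\ge cR$ on $\mathbb R$ and $S$ extends analytically to $|\operatorname{Im}z|<cR$ with $|S'|\le CR$. In a smaller strip of the same kind, $S^{(l)}=O(R^{2-l})$ for $l\ge1$, and $S'$ takes values in the region of (A.1). Limits in this subsection refer to $R\to\infty$ and are uniform for given $c$ and $C$.

LEMMA A.6. *For an admissible $S$, there are an admissible $S^+$ and a function $A$, with $e^{-CR}\le A\le e^{-cR}$, that have the following property. For each real $\tau$ and either sign, there is a positive measure $\mu_\tau$ of bounded local mass, with support $\{S\in\tau+2\pi\mathbb Z\}$, such that on $\mathbb R$*

$$(A.13)\qquad K*\mu_\tau-1=A\,[\cos(S^+-\tau)\pm(1-R^{-8})+O(R^{-9})].$$

*Moreover, $(S^+)'=S'+O(\log R)$. If $S^{++}$ is constructed from $S^+$ with the kernel $\check K$, then*

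$$(A.14)\qquad S^{++}=S-h^2S''+o(1),\qquad(S^{++})'=S'-h^2S'''+o(1/R).$$

PROOF. (A) *An estimate for oscillating functions.* Fix an integer $j\ge0$. Suppose that, for each fixed $r$, the function $\varphi$ is analytic for $|\operatorname{Im}z|\le r$ and

$$|\varphi(u+iv)|\le C_rH(u)e^{-jvS'(u)}.$$

Here $e^{-CR}\le H\le1$, and $\log H$ has a bounded derivative. Let $\varphi_y$ be the product of $\varphi$ and the standard normal density centered at $y$, so that $\varphi=\int\varphi_y\,dy$. Shifting the Fourier integral by $\pm ir$ gives, for $|\operatorname{Im}t|\le r$,

$$(A.15)\qquad|\hat\varphi_y(t)e^{itx}|\le C_rH(y)\exp\big(-r|\operatorname{Re}t-jS'(y)|-(x-y)\operatorname{Im}t\big).$$

For a multiplier $n$, we write

$$n(D)\varphi(x)=\frac1{2\pi}\iint n(t)\hat\varphi_y(t)e^{itx}\,dt\,dy,\qquad D=-i\frac d{dx}.$$

Now let $j\ge1$, fix $x$, and put $\omega=jS'(x)$ and $\zeta=\zeta(\omega)$. The function $\psi_\omega$ from Lemma A.1 satisfies $|\psi_\omega(t)|\le e^{C|t|^2/R}$ for $|t|\le cR$. Its Taylor coefficients satisfy $\alpha_0=1$, $\alpha_1=0$ and $\alpha_l=O(R^{-l/2})$. Put

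$$k_p(t)=k(\omega)e^{i\zeta(t-\omega)}\sum_{l<p}\alpha_l(t-\omega)^l.$$

We claim that, with $C$ independent of $p$,

$$(A.16)\qquad|K*\varphi(x)-k_p(D)\varphi(x)|\le C_pR^{C-p/2}H(x)|k(\omega)|.$$

Let $t_1=\frac12\inf S'$. For $\operatorname{Re}t\ge t_1$ and $|\operatorname{Im}t|\le r$, we have

$$|k(t)-k_p(t)|\le C_{p,r}R^{Cr-p/2}|k(\omega)|e^{C|t-\omega|},$$

with $C$ independent of $p$ and $r$. This follows from Taylor's formula for $|t-\omega|\le\sqrt R$, and from (A.1) and (A.2) otherwise.

Move the path of $t$ to the side given by the sign of $x-y$. Use height $r$ for $\operatorname{Re}t>t_1$, height $\lambda_*/2$ for $\operatorname{Re}t<t_1$, and a vertical segment between them. Since $S'$ and $\log H$ are Lipschitz, (A.15) shows that the first part satisfies (A.16) for a large fixed $r$. On the remaining parts, $|k-k_p|\le C_{p,r}e^{C(R+|t|)}$, and they contribute $O(e^{(C-cr)R})$. This is negligible for large $r$, and (A.16) follows.

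(B) *The first harmonic.* For $\varphi=e^{iS}$, put $Z(x)=k_p(D)\varphi(x)$. Explicitly,

$$Z(x)=k(\omega)e^{-i\omega\zeta}\sum_{l<p}\alpha_l\,[(D-\omega)^le^{iS}](x+\zeta),\qquad\omega=S'(x).$$

This expression is analytic in a strip $|\operatorname{Im}x|<cR$. Since $\zeta=O(\log R)$, the $l$th bracket is $e^{iS(x+\zeta)}O(\log^lR)$. In that strip, Taylor's formula gives

$$\log Z=iS+L(S')+\tfrac i2S''\zeta(S')^2+O(R^{-1}\log^3R).$$

Write $2Z=Ae^{iS^+}$ on $\mathbb R$, and continue $\log A$ and $S^+$ analytically. Then

$$\log A=\tfrac12(L(S')+L(-S'))+O(\log R)=-(h+o(1))S',$$

$$(A.17)\qquad S^+=S+\Theta(S')+\tfrac12S''(s(S')^2-\chi(S')^2)+O(R^{-1}\log^3R).$$

Cauchy's estimate shows that $(\log A)'=O(1)$ and $(S^+)'=S'+O(\log R)$. For large $p$, (A.16) gives $K*e^{iS}=Z+O(R^{-9}A)$ on $\mathbb R$.

(C) *The measure.* Put $A_0=(1/k)(D)A$, so that $K*A_0=A$. Use (A.15) with $j=0$ and $H=A$, and move the path to $\operatorname{Im}t=\pm r$. This shows that $A_0$ is analytic and is $O(A(\operatorname{Re}z))$ in every fixed strip.

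Let $W=1\pm(1-R^{-8})A_0$, and let $\mu_\tau$ have mass $2\pi W/S'$ at each point where $S\in\tau+2\pi\mathbb Z$. By Poisson's formula,

$$K*\mu_\tau=\sum_{j\in\mathbb Z}e^{-ij\tau}K*(We^{ijS}).$$

The term $j=0$ and the terms $K*e^{\pm iS}$ give (A.13). By (A.16) with $p=0$, the functions $K*(A_0e^{iS})$ and $K*(We^{ijS})$, for each fixed $j\ge2$, are $O(Ae^{-cR})$. Shifting the convolution integral by $ih/2$ gives the bound $Ce^{-cjR}$ for all $j\ge1$, which disposes of the tail of the series. Negative $j$ are covered by conjugation.

(D) *Two steps.* With $s=s(S')$, (A.17) gives

$$(S^+)'=S'+sS''+O(R^{-1}\log^2R),\qquad(S^+)''=S''+O(R^{-1}\log R).$$

Hence $\Theta((S^+)')=\Theta(S')+s^2S''+o(1)$. For $\check K$, the function $\Theta$ changes sign. A second application of (A.17) cancels the terms containing $\Theta$ and $s$, and leaves

$$S^{++}=S-\chi(S')^2S''+o(1)=S-h^2S''+o(1).$$

This holds in a strip of width $cR$, so Cauchy's estimate completes the proof of (A.14). □

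**A.6. Proof of Theorem 3.2.** The model is now plain and $J=[0,B]$. By Lemma A.2, $F\le-c$ and $G\ge c$ beyond a fixed distance from $J$. Both functions are analytic, so $\mu$ and $\nu$ have finite supports. We take $\delta\le\theta/10$ and put $U=-\log E^\sharp$.

LEMMA A.7. *For each $C_0$, there is $D$ such that, for all large $B$, the inequality $U(x)\ge\Lambda x-C_0$ fails at some $x\in[0,D]$. The same holds at the right endpoint.*

PROOF. By reflection, it suffices to treat the left endpoint. Suppose that the inequality holds on $[0,25R]$. We choose $R$ large and then let $B\to\infty$. Put

$$\Omega(x)=\theta\max\{R,\ \min(2x+2R,\ 20R,\ \tfrac12(B-x)+2R)\}.$$

Our assumption and (A.12) give $\Omega\le0.9\,U+C$ on $[8R,B-8R]$.

Let $hS'$ be the convolution of $\Omega$ with a centered normal density of standard deviation $\eta R$, where $\eta$ is small and fixed. Then $S$ is admissible, uniformly in $B$. Write $S_1=S$, $S_2=S^+$ and $S_3=S^{++}$. By Lemma A.5(ii), each $S_l$ increases by less than $1.9\pi$ across any gap of $\operatorname{supp}\mu$ or $\operatorname{supp}\nu$ that meets $[8R,B-8R]$.

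For $\tau\in[0,2\pi)$, we cut the line into cells in three ways, at the points where

$$S_1\equiv\tau,\qquad S_2\equiv\tau+\pi,\qquad S_3\equiv\tau+\pi\pmod{2\pi}.$$

Let $n_1$, $n_2$ and $n_3$ count the cells of these partitions that meet $\operatorname{supp}\mu$, $\operatorname{supp}\nu$ and $\operatorname{supp}\mu$, respectively. Define $n_l^*$ in the same way, ignoring support points whose $S_l$-distance from a cut is below $R^{-3}$.

A bar will denote the average over $\tau$. If $x_1<x_2<\cdots$ are the relevant support points, then

$$(A.18)\qquad\bar n_l=1+\sum_i\min\Big\{1,\frac{S_l(x_{i+1})-S_l(x_i)}{2\pi}\Big\}.$$

Only gaps of $S_l$-length at least $2\pi-2R^{-3}$ contribute to $\bar n_l-\bar n_l^*$, each by $O(R^{-3})$. There are $O(R^2)$ such gaps, including the two unbounded ones. Thus $\bar n_l-\bar n_l^*=O(1/R)$.

Put $\mu^\circ=\mu/Y(0)$ and $\nu^\circ=\nu/w(0)$. Up to errors $O(1/B)$, the function $K*\mu^\circ-1$ is nonnegative on $[0,B]$ and zero on $\operatorname{supp}\nu$. Up to the same errors, $\check K*\nu^\circ-1$ is nonpositive on $\mathbb R$ and zero on $\operatorname{supp}\mu$. Outside $[0,B]$, this follows from the unimodality of $K$. For fixed $R$, these errors are negligible compared with $R^{-9}A$.

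Take $\mu_\tau$ from (A.13) with the plus sign. For almost every $\tau$, the measure $\mu^\circ-\mu_\tau$ has $2n_1$ sign changes. Its convolution with $K$ is positive at the cuts of the second partition in $[0,B]$, and negative at the support points counted in $n_2^*$. The variation-diminishing property gives

$$n_2^*\le n_1+1.$$

Next apply Lemma A.6 to $\check K$, $S_2$ and $\tau+\pi$, with the minus sign, and call the resulting measure $\nu_\tau$. Then $\nu^\circ-\nu_\tau$ has $2n_2$ sign changes. Its convolution with $\check K$ is negative at all cuts of the third partition, and positive at the support points counted in $n_3^*$. Hence $n_3^*\le n_2$. Together these inequalities give

$$(A.19)\qquad\bar n_3-\bar n_1\le1+O(1/R).$$

We now evaluate the left-hand side by (A.18) and (A.14). Over the gaps that meet $[8R,B-8R]$, the sum telescopes to

$$\frac{h^2}{2\pi}\big(S''(8R)-S''(B-8R)\big)+o(1).$$

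The other bounded gaps lie in $[-R/4,8R]$ and $[B-8R,B+R/4]$. Their contribution is at most $C\int|S'''|+o(1)$ in absolute value, where the integral is over these two intervals. On their neighborhoods of radius $R/4$, the function $\Omega$ is linear, with slopes $2\theta$ and $-\theta/2$. For small $\eta$ and large $R$, the difference $\bar n_3-\bar n_1$ is therefore arbitrarily close to

$$\frac h{2\pi}\Big(2\theta+\frac\theta2\Big)=\frac54.$$

This contradicts (A.19). □

We claim that all points with $d(x)\ge D$ are regular, for some constant $D>D_0$. If $x$ is not regular, the maximum defining $E^\sharp(x)$ is attained at a point $y\ne x$. This point is regular and satisfies $|E'(y)|=\Lambda E(y)$. By (A.11), $d(y)\le D_0$; say $y\le D_0$. Then $U(x)\ge\Lambda x-C$. Since $U$ is $\Lambda$-Lipschitz, $U(t)\ge\Lambda t-C$ for all $t\le x$. Lemma A.7 excludes this if $x\ge D$, which proves the claim.

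We have $E=E^\sharp\ge c$ at $D$ and at $B-D$. The first inequality in (A.11) now gives $E(x)\ge ce^{-(\theta+\delta)d(x)}$ for $d(x)\ge D$. At regular points, the limits in Lemma A.5(i) are nonzero analytic functions. For each $\eta>0$ and all sufficiently large $d(x)$, it follows that

$$(A.20)\qquad\max_{[x,x+\eta]}F\ge c_\eta e^{-(\theta+\delta)d(x)}.$$

Fix $h'<h$. The function $F$ is analytic for $|\operatorname{Im}z|\le h'$ and bounded there, uniformly in $B$. At real points, the Green function of this strip is

$$\Gamma(u)=-\log|\tanh(\pi u/(4h'))|,\qquad\int\Gamma=\pi h'.$$

The support points $\beta_i\in(0,B)$ of $\nu$ are zeros of $F$ of order at least two. The Poisson–Jensen inequality gives

$$(A.21)\qquad2\sum_i\Gamma(x-\beta_i)\le\log(C/|F(x)|).$$

Taking $x$ at a fixed distance outside $J$ shows that only $O(1)$ of the $\beta_i$ lie within any fixed distance of the endpoints.

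In each interval $[l\eta,(l+1)\eta]$ far enough from the endpoints, choose a point $x_l$ as in (A.20). Apply (A.21) at $x_l$, multiply by $\eta$, and sum over $l$. The right-hand side is at most $(\theta+\delta)B^2/4+O(B)$. For small $\eta$, every $\beta_i$ far from the endpoints contributes at least $2(\pi h'-\delta)$ to the left-hand side. Letting $B\to\infty$, and then $\delta\to0$ and $h'\to h$, we obtain

$$\limsup_{B\to\infty}\frac{\#\operatorname{supp}\nu}{B^2}\le\frac{\theta}{8\pi h}=\frac1{8h^2}.$$

Finally, for sufficiently small $t>0$, the function $G-t=\check K*(w-t-\nu)$ has at least $2N_B-2$ sign changes. The measure $w-t-\nu$ has $2\,\#\operatorname{supp}\nu$ sign changes, because $w\ge c$. Hence $N_B\le\#\operatorname{supp}\nu+1$, and (3.2) follows from Theorem 3.1. Applying (3.1) to the two intervals complementary to $[s,t]$ gives the remaining assertion. □
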